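# Chebyshev Acceleration of the Distributed Kaczmarz Algorithm with a Fusion Center by Strong Over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the distributed Kaczmarz algorithm on a tree can be accelerated by varying its relaxation parameters in time. Each vertex may hold an arbitrary block of equations. We assume that no vertex holding equations lies on every path from the root to a leaf, so that the root serves only as a fusion center. Given a bound $\kappa$ on the condition number, we construct a periodic schedule, independent of the equations, that solves consistent systems to accuracy $\varepsilon$ in $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$ iterations. The parameter at a vertex of weight $w$ is at most $(2+\delta)/w$, for any prescribed $\delta>0$. In the worst case no schedule does better than $\Omega(\sqrt\kappa)$, and with three or more blocks every schedule in the classical range $[0,2]$ needs $\Omega(\kappa)$ iterations. For inconsistent systems, if the parameters are not bounded above, $O(\sqrt\kappa\log^4(\kappa/\varepsilon))$ iterations approximate any prescribed weighted least-squares solution. The constants depend on the network, the weights and $\delta$, but not on the number of equations or unknowns. All results assume exact arithmetic.

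## 1. Introduction

The Kaczmarz algorithm [10] solves $Ax=b$ by moving an estimate toward the solution set of one equation at a time. Each move is scaled by a relaxation parameter, traditionally taken in $(0,2)$. Hegde, Keinert and Weber [9] placed the equations on a rooted tree: an estimate is updated along every path from the root to a leaf, and the results are averaged. Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber [5] allowed the parameter to vary with the vertex. They proved convergence for certain parameters larger than 2, and their experiments showed that such parameters can be faster. They did not estimate the gain.

The natural benchmark is Chebyshev iteration, which replaces the condition number $\kappa$ by $\sqrt\kappa$. If no two blocks of equations lie on a common path, then an iteration is a Richardson step and Young's Chebyshev parameters [18] apply. When two blocks do lie on a common path, the iteration contains the product of their projections, with a coefficient quadratic in the parameters. This term dominates when the parameters are large. Accordingly, the experiments in [5] favor over-relaxing only the leaves, and the authors suspect the averaging stage of being responsible. We show that the averaging stage, together with strong over-relaxation, can produce the Chebyshev rate on trees of any depth.

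### 1.1. Main Results

The upper bounds assume that the root is a fusion center, in the sense of (1) below. They require no sparsity, ordering property or angle condition between blocks. The pooling weights stay fixed, and no vertex keeps information from one iteration to the next. The schedules depend on the equations only through an upper bound $\kappa$ for the condition number.

First, we construct a periodic schedule that solves every consistent system to accuracy $\varepsilon$ in $O(\sqrt\kappa\log\kappa\log(\kappa/\varepsilon))$ iterations (Theorem 2.4). Its parameters exceed $2/w$, where $w$ is the weight of the vertex, by an arbitrarily small margin. If larger parameters are allowed, $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations suffice. The constants are polynomial in the number of blocks when the blocks are weighted equally.

Second, we treat inconsistent systems. In [5] the least-squares solution is approached by shrinking the parameters, which slows the iteration. We reach it to accuracy $\varepsilon$ in $O(\sqrt\kappa\log^4(\kappa/\varepsilon))$ iterations, using a schedule that depends on $\varepsilon$ and has no upper bound on its parameters (Theorem 3.3).

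Third, we show that strong over-relaxation is necessary. With at least three blocks, parameters in $[0,2]$ need $\Omega(\kappa)$ iterations in the worst case, even when they are chosen adaptively (Theorem 4.1). The exponent $1/2$ cannot be improved by any parameters (Proposition 4.2). For slightly damped block SOR, a cap of $2$ on the parameters therefore forces an exponent of at least $1$, while a cap of $2+\delta$ gives the exponent $1/2$ (Corollary 5.1).

### 1.2. Notation

The network is a tree with root $r$ and leaf set $\mathcal L$. We write $u\preceq v$ if $u$ lies on the path from $r$ to $v$. The edges from a vertex to its children carry positive weights with sum 1. The *weight* $w_v=w(r,v)$ of a vertex is the product of the edge weights along its path. Thus $w_r=1$ and $\sum_{\ell\in\mathcal L,\ \ell\succeq v}w_\ell=w_v$.

Some of the vertices, labeled $1,\dots,m$ with $m\ge2$, are *data vertices*. Vertex $j$ holds a block of equations $A_jx=b_j$ in $\mathbb C^d$, with $A_j\neq0$. A block may consist of a single equation. The other vertices only relay estimates. We say that the root is a *fusion center* if

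$$w_*:=\max_{1\le j\le m}w_j<1. \tag{1}$$

Equivalently, no data vertex lies on every path from the root to a leaf.

Let $\Pi_j$ be the orthogonal projection onto $V_j=\mathcal R(A_j^*)$, and put $\mathcal R=V_1+\dots+V_m$. Let $Q_jx=x+A_j^\dagger(b_j-A_jx)$ be the Kaczmarz projection at $j$. Fix numbers $\mu_j>0$ with sum 1, for instance $\mu_j=1/m$, and put

$$\nu=\min_j\mu_j\le 1/m,\qquad H_0=\sum_j\mu_j\Pi_j .$$

For $\kappa\ge2$, the system has *condition at most* $\kappa$ if $H_0\ge\kappa^{-1}I$ on $\mathcal R$. Since $1/m\le\|H_0\|\le1$, the reciprocal of the least eigenvalue of $H_0$ on $\mathcal R$ is within a factor $m$ of its spectral condition number.

We denote by $y$ the minimizer of $\sum_j\mu_j\|x-Q_jx\|^2$ closest to the initial estimate $x^{(0)}$. If the system is consistent and $x^{(0)}\in\mathcal R$, this is the solution of minimal norm. Throughout, $C$ is an absolute constant that may change from line to line, and $0<\delta\le1$.

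### 1.3. The Distributed Kaczmarz Algorithm with Relaxation

Put $Q_j^\omega=(1-\omega_j)I+\omega_jQ_j$ at a data vertex, and $Q_v^\omega=I$ at any other vertex. One iteration, consisting of dispersion and pooling, is

$$x\longmapsto\sum_{\ell\in\mathcal L}w_\ell\,Q_\ell^\omega\cdots Q_r^\omega x, \tag{2}$$

where each composition follows the path from $r$ to $\ell$. A *schedule* assigns nonnegative parameters $\omega_1,\dots,\omega_m$ to every iteration. It is *$\delta$-bounded* if $w_j\omega_j\le2+\delta$ for all $j$ at all times. The iterates are denoted by $x^{(N)}$, and they remain in $y+\mathcal R$.

We represent (2) by the linear operator

$$\sum_{\ell\in\mathcal L}w_\ell\,(I-\omega_\ell E_\ell)\cdots(I-\omega_rE_r), \tag{3}$$

where the $E_j$ are idempotents and $E_v=0$ at vertices without data. For a consistent system, $E_j=\Pi_j$, and (3) acts on the error $x-y\in\mathcal R$. Section 3 gives the idempotents for an inconsistent system. A *word of length* $c$ is a product of at most $c$ operators (3), with parameters that do not depend on the $E_j$.

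### 1.4. Substructures of a Network

We use only iterations in which one or two vertices have nonzero parameters. The identities below hold for arbitrary idempotents. Write

$$T_j(s)=I+(s-1)E_j,\qquad\text{so that}\qquad T_j(s)T_j(s')=T_j(ss').$$

**Lemma 1.1.** *For every real $s$, the operator $T_j(s)$ is a word of length 2. It is also a $\delta$-bounded word of length $2+2\delta^{-1}\log^+|s|$.*

*Proof.* If only $j$ is active, then (3) equals $T_j(1-w_j\omega_j)$. This gives every $s\le1$ in one iteration. For $s>1$, use $s=(-1)(-s)$.

For the second claim, take the least positive integer $k$ such that $|s|^{1/k}\le1+\delta$ and $(-1)^k|s|=s$. Then $T_j(s)=T_j(-|s|^{1/k})^k$. The bound on $k$ follows from $\log(1+\delta)\ge\delta/2$. ∎

The next lemma is where pooling enters.

**Lemma 1.2.** *Assume (1). Let $i\ne j$ be data vertices and let $0<t\le(1-w_*)/4$. Then*

$$I-tE_j(I-E_i)$$

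*is a word of length $C$, and also a $\delta$-bounded word of length $C/\delta$.*

*Proof.* Suppose that $\alpha\ne1$ and $1-\alpha-\beta+\gamma\neq0$. Then

$$I-\alpha E_i-\beta E_j+\gamma E_jE_i=T_j(\sigma)\,\bigl(I-\theta E_j(I-E_i)\bigr)\,T_i(1-\alpha), \tag{4}$$

where

$$\sigma=\frac{1-\alpha-\beta+\gamma}{1-\alpha},\qquad \theta=\frac{\gamma-\alpha\beta}{1-\alpha-\beta+\gamma}.$$

To verify (4), multiply on the right by $E_i$ and by $I-E_i$. Then use $(1-\alpha)(\sigma-1)=\gamma-\beta$ and $\sigma(1-\theta)=1-\beta$.

Activate only $i$ and $j$, and put $\alpha=w_i\omega_i$ and $\beta=w_j\omega_j$. There are three cases.

*The vertices are incomparable.* Then (3) is the left side of (4) with $\gamma=0$. The choice $\alpha=2$, $\beta=t/(2-t)$ gives $\theta=t$ and $\sigma=1+\beta$.

*We have $i\preceq j$.* Then (3) is the left side of (4) with $\gamma=\alpha\beta/w_i$. Choose

$$\alpha=\frac12,\qquad \beta=\frac{tw_i}{1-w_i-t(1-2w_i)}.$$

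Then $0<\beta\le w_i/3$, $\theta=t$, and $\sigma=1-2\beta+\beta/w_i\in[2/3,4/3]$.

In both cases we solve (4) for its middle factor and apply Lemma 1.1.

*We have $j\preceq i$.* The second case provides $I-tE_i(I-E_j)$. Put $\beta=t/(2-t)$. Two applications of (4), with the roles of $i$ and $j$ exchanged, give

$$
\begin{aligned}
I-2E_j-\beta E_i&=T_i(1+\beta)\bigl(I-tE_i(I-E_j)\bigr)T_j(-1)\\
&=T_j\Bigl(-\tfrac{1+\beta}{1-\beta}\Bigr)\bigl(I-tE_j(I-E_i)\bigr)T_i(1-\beta).
\end{aligned}
$$

Solve for the middle factor in the second line.

In every case, the arguments of the operators $T$ have modulus in $[1/2,2]$. The bounds on the length follow. ∎

The operator in Lemma 1.2 evaluates the correction of vertex $j$ at the point $Q_ix$ and adds it to $x$. It fixes the range of $E_i$ pointwise. We will use this range as a place to accumulate a result.

### 1.5. Related Work

Young [19] obtained square-root acceleration of SOR for consistently ordered matrices. For two subspaces, Fält and Giselsson [7] found the optimal parameters of generalized alternating projections. Peng and Yin [14] studied optimal stepsizes for two-block gradient descent. Tight bounds for the classical Kaczmarz method appear in [20]. Altschuler and Parrilo [1] showed that stepsizes alone accelerate gradient descent on smooth convex functions.

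Other accelerated projection methods change the algorithm, by adding a line search [3] or momentum [2, 12]. A root that may extrapolate or store earlier iterates can run Chebyshev iteration directly. Our question is what the relaxation parameters can do within (2) itself. We know of no earlier $\sqrt\kappa$ bound of this kind for arbitrary blocks on trees of arbitrary depth. A fusion center was used for the Kaczmarz method in [11].

For inconsistent systems, the classical remedy is strong under-relaxation [6], which was extended to trees in [9, 5]. A recent decreasing schedule for the randomized method has mean square error $O(1/N)$ [15]. The linearly convergent methods in [21, 16] maintain auxiliary vectors.

Computing in place with invertible register updates and commutators is an idea we take from Ben-Or and Cleve [4]. Lemma 2.2 is a standard subspace-correction argument (compare [17]). Proposition 4.2 adapts the chain example for first-order methods [13].

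## 2. Consistent Systems

We prove Theorem 2.4 with three lemmas. The first evaluates a polynomial by finite differences. The second describes the projections that we want to apply, and the third approximates them by words. We assume (1) throughout this section and the next.

Fix a data vertex $a$, and write

$$E=E_a,\quad F=I-E,\quad T=T_a,\quad H=\sum_j\mu_jE_j .$$

For $0<t\le(1-w_*)/4$, define

$$\Phi=\prod_{j\ne a}(I-t\mu_jE_jF)=I-tG_t,$$

with the factors in any fixed order. Since $\Phi E=E$, we have $G_t=G_tF$. Also $G_t\to HF$ as $t\to0$. Put

$$K_t=EG_t,\qquad M_t=FG_t,\qquad U=F-tM_t .$$

We regard $M_t$ and $U$ as operators on the range of $F$, and extend functions of them by zero on the range of $E$.

**Lemma 2.1.** *Let $p$ be a real polynomial of degree $n-1$ whose zeros have modulus at most $\varrho$, and suppose that $nt\varrho\le1/4$. Write*

$$p\bigl((1-z)/t\bigr)=\sum_{k=0}^{n-1}c_kz^k .$$

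*Then every $c_k$ is nonzero, $|c_{k-1}/c_k|\le3n$, and*

$$T\Bigl(-\frac{c_{n-1}}t\Bigr)\,\Phi\,T\Bigl(\frac{c_{n-2}}{c_{n-1}}\Bigr)\,\Phi\cdots T\Bigl(\frac{c_0}{c_1}\Bigr)\,\Phi\,T\Bigl(-\frac t{c_0}\Bigr)=E+U^n+K_t\,p(M_t). \tag{5}$$

*Proof.* The zeros of $\sum c_kz^k$ lie within $t\varrho$ of 1. Expanding the elementary symmetric functions of these zeros shows that $|c_k/c_{n-1}|$ differs from $\binom{n-1}k$ by a relative error of at most

$$(1+t\varrho)^n-1\le e^{1/4}-1<1/2 .$$

This proves the first two claims.

Decompose a vector as $(u,v)$ along the ranges of $E$ and $F$. Then

$$\Phi(u,v)=(u-tK_tv,\ Uv),\qquad T(s)(u,v)=(su,v).$$

By induction, after $k+1$ of the factors $\Phi$ in (5) have been applied, the vector is

$$\Bigl(-\frac t{c_k}\Bigl(u+\sum_{i=0}^kc_iK_tU^iv\Bigr),\ U^{k+1}v\Bigr).$$

Take $k=n-1$, apply the last factor, and note that $\sum_ic_iU^i=p(M_t)$. ∎

For the rest of this section, $E_j=\Pi_j$, and all operators act on $\mathcal R$. The system has condition at most $\kappa$. Put $K=EH_0F$ and $M=FH_0F$. On the range of $F$, the spectrum of $M$ lies in $[1/\kappa,1]$. We use the inner product

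$$\langle x,x'\rangle_*=\langle H_0^{-1}x,x'\rangle,\qquad\text{for which}\qquad \|x\|\le\|x\|_*\le\sqrt\kappa\,\|x\|.$$

**Lemma 2.2.** *The operator $\Lambda_a=F+KM^{-1}F$ is the $*$-orthogonal projection with kernel $V_a$. Moreover,*

$$\|\Lambda_m\cdots\Lambda_1\|_*\le1-\frac1{2m}.$$

*Proof.* We have $F\Lambda_a=F$ and $\Lambda_aF=\Lambda_a$. Hence $\Lambda_a$ is idempotent with kernel $V_a$. The operator $H_0^{-1}\Lambda_a=FM^{-1}F$ is Hermitian, so $\Lambda_a$ is $*$-self-adjoint.

Given $x=x_0$, put $x_a=\Lambda_ax_{a-1}$ and $\Delta_a=x_{a-1}-x_a$. Then

$$\|x\|_*^2-\|x_m\|_*^2=\sum_a\|\Delta_a\|_*^2 .$$

The operators $\Psi_a=\mu_a\Pi_aH_0^{-1}$ are positive semidefinite for $\langle\cdot,\cdot\rangle_*$, and their sum is $I$. Every partial sum is therefore a $*$-contraction. Since $\Psi_ax\in V_a$ is $*$-orthogonal to $x_a$,

$$\|x\|_*^2=\sum_a\langle x-x_a,\Psi_ax\rangle_*=\sum_i\Bigl\langle\Delta_i,\sum_{a\ge i}\Psi_ax\Bigr\rangle_*\le\|x\|_*\sum_i\|\Delta_i\|_* .$$

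By the Cauchy–Schwarz inequality, $\sum_i\|\Delta_i\|_*^2\ge\|x\|_*^2/m$. The estimate follows. ∎

Let $\varphi_n$ be the Chebyshev polynomial of degree $n$ for the interval $[1/\kappa,1]$, normalized by $\varphi_n(0)=1$. Its zeros lie in that interval, and

$$\max_{[1/\kappa,1]}|\varphi_n|\le2e^{-2n/\sqrt\kappa}. \tag{6}$$

Set

$$L=\log\frac{\kappa}{\nu(1-w_*)}.$$

**Lemma 2.3.** *Let $n=\lceil\sqrt\kappa\log(8m/\nu)\rceil$. There is an operator $B_a$, which is a word of length $Cmn$ and also a $\delta$-bounded word of length $C\delta^{-1}n(m+L)$, such that*

$$\|B_a-\Lambda_a\|_*\le\frac1{16m^2}$$

*for every system of condition at most $\kappa$.*

*Proof.* Let $p(\lambda)=(1-\varphi_n(\lambda))/\lambda$, and write $\varphi_n(\lambda)=\prod_i(1-\lambda/\lambda_i)$ with $\lambda_i\in[1/\kappa,1]$. If $|\lambda|>2$, every factor has modulus greater than 1. Thus the zeros of $p$ have modulus at most 2. The leading coefficient of $p$ has modulus at most $\kappa^n$.

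Choose

$$t=\frac{1-w_*}{C_0m^2\kappa^{3/2}n^4},$$

where $C_0$ is a sufficiently large absolute constant. Let $B_a$ be the product (5), multiplied on the right by $F=T(0)$. Then

$$B_a=U^n+K_tp(M_t).$$

*Length.* The $n$ factors $\Phi$ use $n(m-1)$ operators from Lemma 1.2. The factor $T(-t/c_0)$ is absorbed by $F$. The remaining arguments of $T$ have modulus at most $3n$, except for the last, whose modulus is at most $(\kappa/t)^n$. Since $\log(3n)$ and $\log(\kappa/t)$ are at most $CL$, Lemmas 1.1 and 1.2 give both bounds.

*Error due to $t$.* Expanding $\Phi$ gives $\|\Phi-I+tH_0F\|\le e^t-1-t\le t^2$. Hence

$$\|K_t-K\|\le t,\qquad\|M_t-M\|\le t,\qquad\|U^n-F\|\le4nt .$$

Consider the contour at distance $n^{-2}$ from $[1/\kappa,1]$. Because $n^2\ge4\kappa$, we have $|\lambda|\ge1/(2\kappa)$ on this contour. The Bernstein ellipse estimate gives $|\varphi_n|\le C$ there, and so $|p|\le C\kappa$. The resolvents of $M$ and $M_t$ have norm at most $2n^2$ on the contour. Cauchy's formula and the resolvent identity yield $\|p(M_t)-p(M)\|\le C\kappa n^4t$. Therefore

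$$\|B_a-F-Kp(M)F\|_*\le C\kappa^{3/2}n^4t\le\frac1{32m^2}.$$

*Error due to $p$.* For $x\in\mathcal R$, we have

$$\Lambda_ax-(F+Kp(M)F)x=Kz,\qquad z=\varphi_n(M)M^{-1}Fx .$$

Since $\nu E\le H_0$, every $u\in V_a$ satisfies $\|u\|_*^2\le\nu^{-1}\|u\|^2$. Using also $H_0^2\le H_0$, we obtain

$$\nu\|Kz\|_*^2\le\|H_0z\|^2\le\langle Mz,z\rangle\le\|\varphi_n(M)\|^2\langle M^{-1}Fx,Fx\rangle=\|\varphi_n(M)\|^2\|\Lambda_ax\|_*^2 .$$

By (6) and the choice of $n$, this gives $\|Kz\|_*\le\|x\|_*/(32m^2)$. Adding the two errors completes the proof. ∎

**Theorem 2.4.** *Assume (1), and let $\kappa\ge2$. There is a periodic $\delta$-bounded schedule, depending only on the network, $\mu$, $\kappa$ and $\delta$, with period*

$$N_0\le C\delta^{-1}m\,(m+L)\log(2/\nu)\,\sqrt\kappa,$$

*such that every consistent system of condition at most $\kappa$, with any initial estimate, satisfies*

$$\|x^{(kN_0)}-y\|\le\sqrt\kappa\,\Bigl(1-\frac1{4m}\Bigr)^k\|x^{(0)}-y\|\qquad(k\ge0).$$

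*In particular, for $0<\varepsilon\le1/2$, the error is reduced by the factor $\varepsilon$ within*

$$C\delta^{-1}m^2(m+L)\log(2/\nu)\,\sqrt\kappa\,\log(\kappa/\varepsilon)$$

*iterations. Without the requirement of $\delta$-boundedness, $Cm^3\log(2/\nu)\sqrt\kappa\log(\kappa/\varepsilon)$ iterations suffice.*

*Proof.* Take $B_m\cdots B_1$ as one period. Each $\Lambda_a$ is a $*$-contraction, so Lemmas 2.2 and 2.3 give

$$\|B_m\cdots B_1\|_*\le1-\frac1{2m}+\Bigl(1+\frac1{16m^2}\Bigr)^m-1\le1-\frac1{4m}.$$

Passing to the Euclidean norm costs a factor $\sqrt\kappa$. The bounds on the period follow from Lemma 2.3 and $m\le1/\nu$. ∎

## 3. Inconsistent Systems

We now build the projections $\Lambda_a$ so that they fix the least-squares solution $y$. This requires a translation that depends on the unknown residual at $y$. We produce it with commutators. In this section the parameters have no upper bound.

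Let $R=\max_j\|y-Q_jy\|$, and write $y-Q_jy=R\rho_j$, taking $\rho_j=0$ if $R=0$. Then $\rho_j\in V_j$ and $\|\rho_j\|\le1$. The normal equations say that $\sum_j\mu_j\rho_j=0$. Represent an estimate $x$ by $(x-y,R)\in\mathcal R\oplus\mathbb C$, and define

$$E_j(\xi,h)=(\Pi_j\xi+h\rho_j,\ 0).$$

These are idempotents of norm at most $\sqrt2$, and (3) represents (2). Moreover, $H=H_0\oplus0$. Our goal is a word close to $0\oplus1$.

All limits and remainders below are uniform over systems of condition at most $\kappa$, in every dimension.

**Definition.** An operator depending on the system is *attainable at cost* $c$ if it is a uniform limit of words of length $c$. A uniformly bounded operator $X$ is *generable at cost* $c$ if, for real $\tau$ near 0, there are invertible operators

$$W(\tau)=I+\tau X+o(\tau)$$

such that $W(\tau)$ and $W(\tau)^{-1}$ are attainable at cost $c$.

Products of attainable operators are attainable, and their costs add. Fix $a$, and keep the notation $E$, $F$, $T$ of Section 2. For a real polynomial $p$, put

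$$Z_p=EHF\,p(FHF).$$

We write $\operatorname{ad}_XY=[X,Y]=XY-YX$.

**Lemma 3.1.**

1. *Each $E_j$ is generable at cost 2, and $Z_p$ is generable at cost $Cm(1+\deg p)$.*
2. *A real linear combination of generable operators is generable at the sum of their costs.*
3. *Let $X$ and $Y$ be generable at costs $c_X$ and $c_Y$, and let $q$ be a real polynomial of degree $k$. Then $q(\operatorname{ad}_X)Y$ is generable at cost $(k+1)c_Y+2kc_X$.*
4. *If $Z$ is generable at cost $c$, then $F+EZF$ is attainable at cost $c+3$.*

*Proof.* (1) For $E_j$, use $T_j(1+\tau)$. For $Z_p$, apply Lemma 2.1 to $\tau p$ and let $t\to0$. The right side of (5) tends to $I+\tau Z_p$. Since $Z_p^2=0$, its inverse is $I-\tau Z_p$, which is attainable in the same way.

(2) Multiply the corresponding families $W$, rescaling $\tau$ in each.

(3) Let $W_X$ and $W_Y$ be the two families. Fix a small $t\neq0$, put $G=W_X(t)$, and write $q((z-1)/t)=\sum_ic_iz^i$. The product

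$$W_Y(c_0\tau)\,G\,W_Y(c_1\tau)\,G\cdots G\,W_Y(c_k\tau)\,G^{-k}$$

and its inverse are attainable at the stated cost. The product equals

$$I+\tau\sum_ic_iG^iYG^{-i}+o(\tau)=I+\tau\,q(\mathcal A_t)Y+o(\tau),$$

where $\mathcal A_tY=(GYG^{-1}-Y)/t$. As $t\to0$, we have $\mathcal A_t\to\operatorname{ad}_X$ uniformly. Letting $t$ tend to zero sufficiently slowly with $\tau$ proves the claim.

(4) We have $T(1/\tau)W_Z(\tau)F=(F+E/\tau)\bigl(F+\tau ZF+o(\tau)\bigr)\to F+EZF$. ∎

**Lemma 3.2.** *For $0<\eta\le1/2$, there is an operator within $\eta$ of $\Lambda_a\oplus1$ that is attainable at cost*

$$Cm\,\nu^{-1}\sqrt\kappa\,\log^3\frac{\kappa}{\nu\eta}.$$

*Proof.* Write $\rho=\rho_a$, and use the coordinates

$$u=\Pi_a\xi+h\rho,\qquad v=(I-\Pi_a)\xi,\qquad h .$$

This change of coordinates and its inverse have norm at most 2. In the new coordinates, $E$ is the projection onto $u$. Let $K$ and $M$ be the blocks of $H_0$ from Section 2, and let $\Gamma=\Pi_aH_0\Pi_a$. Then

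$$H(u,v,h)=\bigl(\Gamma(u-h\rho)+Kv,\ \ K^*(u-h\rho)+Mv,\ \ 0\bigr).$$

Put

$$v_0=M^{-1}K^*\rho,\qquad S=\Gamma-KM^{-1}K^* .$$

Then $\|v_0\|\le\kappa$. For $z\in V_a$, the number $\langle Sz,z\rangle$ is the minimum of $\langle H_0(z+v),z+v\rangle$ over $v\perp V_a$. Hence $\nu I\le S\le I$ on $V_a$.

We have $FHF(0,v,h)=(0,M(v-hv_0),0)$ and $Kv_0-\Gamma\rho=-S\rho$. Consequently,

$$Z_p(u,v,h)=\bigl(Kp(M)(v-hv_0)-h\,p(0)S\rho,\ 0,\ 0\bigr). \tag{7}$$

The target is $\Lambda_a\oplus1=F+Z_*$, where

$$Z_*(u,v,h)=\bigl(KM^{-1}(v-hv_0)+h(I+KM^{-2}K^*)\rho,\ 0,\ 0\bigr). \tag{8}$$

By Lemma 3.1(4), it suffices to generate an approximation of $Z_*$.

*Translations.* For $z\in V_a$, define $D_z(u,v,h)=(hz,0,0)$. Suppose that $X$ has zero $h$-component and maps the $u$-space $V_a$ into itself. Then

$$[X,D_z]=D_{Xz}. \tag{9}$$

The operator

$$Y=FHE=\tfrac12(\operatorname{ad}_E^2-\operatorname{ad}_E)H$$

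is generable at cost $Cm$, and $Y(u,v,h)=(0,K^*u,0)$. By (7), the commutator $[Z_p,Y]$ acts on $V_a$ as $Kp(M)K^*$.

*Polynomials.* Put $\Theta=2\kappa/\nu$. Let $0<\zeta\le\Theta^{-3}$, to be chosen below, and put $L_1=\log(1/\zeta)$. Choose $n_1\le C\sqrt\kappa L_1$ such that the bound in (6) is at most $\zeta$. Set

$$p_1(\lambda)=\frac{(1-\varphi_{n_1}(\lambda))^2}{\lambda},\qquad p_2=p_1^2 .$$

Then $p_1(0)=0$, and $|p_1(\lambda)-1/\lambda|\le3\kappa\zeta$ on $[1/\kappa,1]$. The operator

$$X=H-Y-[Z_{p_1},Y]$$

is generable at cost $Cmn_1$ and has norm at most $C\kappa^2$. It has zero $h$-component, and it acts on $V_a$ as

$$\widetilde S=\Gamma-Kp_1(M)K^* .$$

Since $\|\widetilde S-S\|\le3\kappa\zeta\le\nu/2$, the spectrum of $\widetilde S$ lies in $[\nu/2,2]$.

Use the Chebyshev polynomial for this interval to choose $q$, of degree $k\le C\nu^{-1/2}L_1$, with $|1-\lambda q(\lambda)|\le\zeta$ on $[\nu/2,2]$. The polynomial $1-\lambda q(\lambda)$ has all its zeros in the interval. Hence the absolute values of the coefficients of $q$ sum to at most $(3/\nu)^{k+1}$.

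Finally, let $p_0=\varphi_{n_0}$. By (6) and (7),

$$\|Z_{p_0}+D_{S\rho}\|\le C\kappa\,e^{-2n_0/\sqrt\kappa}.$$

The norm of the map $q(\operatorname{ad}_X)$ is at most $\Theta^{C(k+1)}$. We can therefore choose $n_0\le C\sqrt\kappa\,(k+1)L_1$ so that, by (9),

$$\bigl\|q(\operatorname{ad}_X)Z_{p_0}+D_{q(\widetilde S)S\rho}\bigr\|\le\zeta .$$

Also $\|q(\widetilde S)S-I\|\le\Theta^C\zeta$. Thus $-q(\operatorname{ad}_X)Z_{p_0}$ is within $\Theta^C\zeta$ of $D_\rho$.

*Conclusion.* Define

$$Z=Z_{p_1}-\bigl(I+\operatorname{ad}_{[Z_{p_2},Y]}\bigr)\,q(\operatorname{ad}_X)Z_{p_0}.$$

The operator $[Z_{p_2},Y]$ has norm at most $C\kappa^3$, and it acts on $V_a$ as $Kp_1(M)^2K^*$. Equations (7)–(9) now give $\|Z-Z_*\|\le\Theta^C\zeta$. By Lemma 3.1, the cost of $Z$ is at most

$$Cm(k+1)(n_0+n_1)\le Cm\,\nu^{-1}\sqrt\kappa\,L_1^3 .$$

Take $\zeta=\eta\,\Theta^{-C}$ with $C$ large enough, and apply Lemma 3.1(4). ∎

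**Theorem 3.3.** *Assume (1), and let $\kappa\ge2$ and $0<\varepsilon\le1/2$. There is a schedule of*

$$N\le Cm^3\nu^{-1}\sqrt\kappa\,\log^4\frac{\kappa}{\nu\varepsilon}$$

*iterations, depending only on the network, $\mu$, $\kappa$ and $\varepsilon$, such that every system of condition at most $\kappa$, consistent or not, satisfies*

$$\|x^{(N)}-y\|\le\varepsilon\Bigl(\|x^{(0)}-y\|+\max_j\|y-Q_jy\|\Bigr).$$

*Proof.* Let $J=\lceil2m\log(4\sqrt\kappa/\varepsilon)\rceil$. By Lemma 2.2, the operator $(\Lambda_m\cdots\Lambda_1)^J\oplus1$ is within $\varepsilon/4$ of $0\oplus1$. Each of its $Jm$ factors is a contraction for the norm $(\|\xi\|_*^2+|h|^2)^{1/2}$.

Replace each factor by the operator of Lemma 3.2, with $\eta=\varepsilon/(8Jm\kappa)$. The product changes by at most $2Jm\kappa\eta=\varepsilon/4$ in the Euclidean norm. The new product is attainable at the stated cost, so some word of that length is uniformly within $\varepsilon/2$ of it. Apply this word to $(x^{(0)}-y,R)$. ∎

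## 4. Lower Bounds

The results of this section hold on every weighted tree, whether or not (1) holds. The parameters may depend on the system and on all previous iterates. In both examples, we give each data vertex one additional private unknown, with the equation that it equals zero and with initial value zero. This makes every block nonzero. These unknowns never change, and we ignore them.

**Theorem 4.1.** *Let $m\ge3$ and $\nu\kappa\ge3$. There are a consistent system of condition at most $\kappa$ and an initial estimate such that every schedule with parameters in $[0,2]$ satisfies*

$$\|x^{(N)}-y\|>\tfrac12\|x^{(0)}-y\|\qquad\text{for all }N<\nu\kappa/36 .$$

*Proof.* Let $n$ be the largest number of the form $2^k-1$ with $3n\le\nu\kappa$. Then $n>\nu\kappa/9$. Index the unknowns by a complete binary tree with $n$ vertices and top vertex $o$; this tree is unrelated to the network. The equations are

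$$x_o=0,\qquad x_u=x_v\quad\text{for each edge }uv .$$

Each unknown occurs in at most three equations. Coloring greedily from the top, we can split the equations into three classes so that equations in the same class have disjoint supports. Give these classes to three data vertices. Then

$$\langle H_0x,x\rangle\ge\nu\,\mathcal E(x),\qquad \mathcal E(x)=|x_o|^2+\tfrac12\sum_{uv}|x_u-x_v|^2 .$$

Let $s_i$ be the root mean square of $x$ on level $i$. Let $e_i^2$ be the sum of $|x_u-x_v|^2$ over the edges entering that level. Minkowski's inequality gives $s_i\le s_{i-1}+2^{-i/2}e_i$. By the Cauchy–Schwarz inequality,

$$s_i\le|x_o|+\Bigl(\sum_je_j^2\Bigr)^{1/2}\le\sqrt{3\mathcal E(x)} .$$

Thus $\|x\|^2\le3n\,\mathcal E(x)$, and the system has condition at most $\kappa$. Its solution is $y=0$.

Start from the vector of all ones. For $\omega\in[0,2]$, an edge update replaces $x_u$ and $x_v$ by convex combinations of them and preserves their sum. The update for $x_o=0$ multiplies $x_o$ by $1-\omega$. Hence all estimates remain in $[-1,1]^n$. Only the latter update changes the sum of the coordinates, and it changes the sum by at most 2.

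This update occurs at most once on each path of the network, and pooling is a convex combination. Therefore $\sum_ux_u^{(N)}\ge n-2N$, and so

$$\|x^{(N)}\|\ge\frac{n-2N}{\sqrt n}.$$

The right side exceeds $\sqrt n/2$ when $N<n/4$. ∎

**Proposition 4.2.** *Let $\nu\kappa\ge2$. There are a consistent system of condition at most $\kappa$ and an initial estimate for which halving the error takes at least $\sqrt{\nu\kappa}/8$ iterations, for every choice of real parameters.*

*Proof.* Let $n=\lfloor\sqrt{\nu\kappa/2}\rfloor$. Assign the equations $x_1=0$, $x_1=x_2$, …, $x_{n-1}=x_n$ alternately to two data vertices. Put

$$\mathcal E(x)=|x_1|^2+\tfrac12\sum_i|x_{i+1}-x_i|^2 .$$

Then $\langle H_0x,x\rangle\ge\nu\,\mathcal E(x)$ and $|x_i|^2\le2n\,\mathcal E(x)$ for every $i$. So the system has condition at most $\kappa$.

Start from the vector of all ones. A block update extends the initial segment of changed coordinates by at most one. After $N$ iterations, all coordinates with index greater than $2N$ still equal 1. Halving the error therefore requires $N\ge3n/8\ge\sqrt{\nu\kappa}/8$. ∎

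## 5. An Example and Open Cases

Consider a root with two branches. One is a leaf without data, of weight $1-w$. The other is a path through all the data vertices, of weight $w$. Then (2) is the damped sweep

$$x\longmapsto(1-w)x+w\,Q_m^\omega\cdots Q_1^\omega x. \tag{10}$$

Suppose that $A$ has independent rows. Under the substitution $x=A^*z$, the iteration (10) becomes block SOR for $AA^*z=b$ with the fixed extrapolation factor $w$, in the style of [8]. Every Hermitian positive definite matrix has the form $AA^*$, so no consistent ordering is involved.

**Corollary 5.1.** *Fix $m\ge3$, $\mu_j=1/m$ and $0<\delta\le1$, and let $w=1-\delta/6$. Let $\kappa\ge3m$, and consider the number of sweeps (10) needed to halve the error for all consistent systems of condition at most $\kappa$.*

1. *With parameters in $[0,2]$, at least $\kappa/(36m)$ sweeps are needed.*
2. *With parameters in $[0,2+\delta]$, at least $\sqrt{\kappa/m}/8$ sweeps are needed, and $O_{m,\delta}(\sqrt\kappa\log^2\kappa)$ suffice.*

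*Proof.* The lower bounds are Theorem 4.1 and Proposition 4.2. For the upper bound, apply Theorem 2.4 with $\delta/2$ in place of $\delta$, and note that $(2+\delta/2)/w\le2+\delta$. ∎

**Remark 5.2.** Assumption (1) excludes the networks of [5, 9] as they are stated, because there the root holds an equation. Such a root can satisfy (1) by attaching a leaf to itself and keeping its equation there. No data moves, but the root then performs its update in parallel with dispersion rather than before it. We do not know whether the exponent $1/2$ holds for arbitrary blocks without this change, in particular for (10) with $w=1$. Our argument stops at (4), where $w_i=1$ forces $\gamma=\alpha\beta$ and hence $\theta=0$.

**Remark 5.3.** The schedules establish what relaxation can achieve in exact arithmetic, and we do not propose them as practical solvers. The last factor in (5) amplifies the result of a high-order finite difference, so the construction relies on very accurate cancellation. It remains open whether the same rate can be attained stably at fixed precision, and whether Theorem 3.3 holds with $\delta$-bounded parameters. We have not tried to optimize the dependence on $m$.
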